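\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Spectral Decompression without Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free decompression estimates the eigenvalue distribution of an $n\times n$ matrix from a random $k\times k$ principal submatrix, but it requires eigenvectors in generic position. We show that the spectrum can be recovered with no assumption on the eigenvectors, the entries, or the operator norm, and we determine how large the ratio $n/k$ can be. A single estimator is consistent for every sequence of Hermitian matrices that has a limiting spectral distribution, provided that $n/k$ is bounded. This condition is necessary. If the spectrum has a bounded second moment, recovery is possible exactly when $n/k=o(\log n)$. If the eigenvectors are also Haar distributed, it is possible exactly when $n/k=o(\log^2 n)$. Freeness therefore squares the attainable ratio. The estimator embeds the matrix in an analytic family of dissipative matrices, evaluates their semigroups through random products that involve only observed entries, and removes the dissipation by analytic continuation.
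\end{abstract}

\section{Introduction}

Many matrices in statistics and machine learning can be inspected only through a small principal submatrix, with no access to matrix--vector products. Ameli, van der Heide, Hodgkinson and Mahoney \cite{FD} call such matrices \emph{impalpable}. They proposed to estimate the full spectral distribution, and with it quantities such as log-determinants, by running the free compression formula of Nica and Speicher \cite{NS} backwards. This method, \emph{free decompression}, was intended for arbitrary deterministic matrices, with freeness supplied by the random choice of rows and columns.

Random sampling does not supply freeness in general. The same authors have since pointed this out, and have developed a second flow for sample covariance matrices \cite{AFD,DD}. Each flow is tied to its own ensemble, and the two apply together only to Marchenko--Pastur laws. This leaves the original question open: \emph{does a random principal submatrix determine the spectral distribution of an arbitrary Hermitian matrix, and how small can it be?} When the operator norm is bounded, one can estimate the moments $\tr\A^j$ by counting observed closed walks. But the matrices of interest typically have large outliers and heavy tails. Their moments can diverge, and finite moments need not determine the limit.

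We answer the question with a new estimator. Specifically, we:
\begin{enumerate}[leftmargin=*,label=(\Roman*)]
\item prove that every sequence of Hermitian matrices with a limiting spectral distribution can be decompressed by any bounded ratio, and that no unbounded ratio is possible in this generality (Theorem~\ref{thm:universal});
\item give a finite-size guarantee that allows a number of arbitrarily large eigenvalues proportional to $k$ (Theorem~\ref{thm:oracle}); and
\item find the sharp limit on the ratio under a second moment bound, which is $\log n$ for arbitrary eigenvectors (Theorem~\ref{thm:threshold}) and $\log^2 n$ for Haar eigenvectors (Theorem~\ref{thm:free}).
\end{enumerate}

Section~\ref{sec:model} sets up the problem and reviews earlier work. Section~\ref{sec:results} states the theorems, Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:basic} collects notation and elementary bounds. The proofs are in Appendices~\ref{app:props}--\ref{app:free}.

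\section{General Impalpable Matrices}\label{sec:model}

\subsection{The Observation Model}

Let $\A$ be an $n\times n$ Hermitian matrix with eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and let $\mu_{\A}=n^{-1}\sum_i\delta_{\lambda_i}$. We know $n$, and we observe the principal submatrix on a uniformly random set of $k$ indices. The \emph{decompression ratio} is
\[
\tau=n/k .
\]
An estimator is a possibly randomized map from this observation to a probability measure $\hat\mu$.

We measure error in the Wasserstein distance $W_1$. Between two spectra of the same size, this is the mean absolute difference of the sorted eigenvalues. When no moments are assumed, we use its local version
\[
d_M(\mu,\nu)=\sup\Big\{\Big|\int f\dd(\mu-\nu)\Big| : f \text{ is $1$-Lipschitz and vanishes off an interval of length } 2M\Big\}.
\]
The distance $d=d_1$ metrizes weak convergence of probability measures.

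\subsection{Examples and Earlier Work}

\paragraph{The Submatrix Spectrum Is Not Enough.}
Take a Wigner matrix whose limiting semicircle law has variance $1$, and a diagonal matrix whose entries follow the semicircle law of variance $1/\tau$. Their random submatrices have the same limiting spectral distribution. No flow started from that distribution can decompress both, so a general method must use the entries of the submatrix.

\paragraph{Bounded Spectra and Large Eigenvalues.}
Unbiased moment estimators recover bounded spectra from samples \cite{KV} and from sampled entries \cite{KO}. Sublinear algorithms for normalized graph matrices \cite{CKSV,BKM} also use a norm bound, together with access to neighbors. Another line of work approximates each eigenvalue from a principal submatrix \cite{BDDMR}. Its sharpest form \cite{MWW} gives error $\varepsilon\|\A\|_F$ from $O(\varepsilon^{-2}\log(1/\varepsilon))$ indices, sampled according to known row norms. For $k\le n$, this error is at least the root mean square eigenvalue, so it does not resolve the bulk.

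\paragraph{Block Matrices and Unseen Species.}
Suppose $\A$ is a direct sum of all-ones blocks. Its nonzero eigenvalues are the block sizes, so estimating $\mu_{\A}$ amounts to estimating the profile of a finite population. Jana, Polyanskiy and Wu \cite{JPW} showed that the threshold for this problem is $k\asymp n/\log n$; see also \cite{VV,OSW}. Our lower bound in Theorem~\ref{thm:threshold} adapts their construction. The new content of that theorem is the upper bound, which shows that the same threshold holds for all Hermitian matrices with $\tr\A^2\le n$.

\section{Universal Decompression}\label{sec:results}

Throughout, $c$ and $C$ denote positive absolute constants, and $n$ exceeds an absolute constant.

\subsection{Matrices with No Assumptions}

\begin{theorem}[Universality]\label{thm:universal}
Let $1\le k_n\le n$. The following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
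\item $\sup_n n/k_n<\infty$.
\item There is an estimator with the following property. For every sequence of Hermitian matrices $\A_n$ such that $\mu_{\A_n}$ converges weakly to a probability measure $\mu$, we have $\hat\mu\to\mu$ weakly in probability.
\end{enumerate}
\end{theorem}

The estimator in (b) needs no information about $\mu$ or its tails. The next result is quantitative, and places no restriction on the $\varepsilon^2k$ largest eigenvalues.

\begin{theorem}[Finite-size guarantee]\label{thm:oracle}
Let $0<\varepsilon\le1/10$ and $\sigma\ge1$, and suppose that
\[
\tau\le\frac{\varepsilon^2\log n}{\sigma^2\log^2(1/\varepsilon)}.
\]
There is an estimator such that $\E\,d(\hat\mu,\mu_{\A})\le C\varepsilon$ for every Hermitian $\A$ with $\sum_{i>\varepsilon^2k}\lambda_i^2\le\sigma^2n$.
\end{theorem}

If $\tr|\A|^q\le n$ with $0<q\le 2$, then $|\lambda_i|^q\le\tau/\varepsilon^2$ for $i>\varepsilon^2k$. We may then take $\sigma^2=(\tau/\varepsilon^2)^{2/q-1}$, which gives the following.

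\begin{corollary}\label{cor:schatten}
Fix $0<q\le2$. If $\tau=o((\log n)^{q/2})$, there is an estimator with $\E\,d(\hat\mu,\mu_{\A})\to0$ uniformly over all Hermitian $\A$ with $\tr|\A|^q\le n$.
\end{corollary}

Thus a single spectral moment, of any positive order, makes a vanishing fraction of the rows sufficient. Up to scaling, the case $q=1$ contains every Gram matrix of a bounded positive semidefinite kernel. The case $q=2$ contains the adjacency matrix of every graph of bounded average degree.

\subsection{The Sharp Decompression Ratio}

Define the minimax risk
\[
\mathcal R(n,k)=\inf_{\hat\mu}\ \sup_{\tr\A^2\le n}\ \E\,W_1(\hat\mu,\mu_{\A}).
\]

\begin{theorem}[Arbitrary eigenvectors]\label{thm:threshold}
Let $k\le n/4$ and $\theta=\min\{1,\tau/\log n\}$. Then
\[
c\,\theta^3\le\mathcal R(n,k)\le C\sqrt\theta\,\log(e/\theta).
\]
In particular, $\mathcal R(n,k)\to0$ if and only if $n/k=o(\log n)$. The same condition is necessary and sufficient for uniformly consistent estimation of $n^{-1}\log\det(\I+\A)$ over the positive semidefinite matrices with $\tr\A^2\le n$.
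\end{theorem}

Now let $\mathcal R_{\rm free}(n,k)$ be the same risk when $\A$ is real symmetric and the submatrix is drawn from $\mat O\A\mat O^\intercal$, where $\mat O$ is an unobserved Haar orthogonal matrix. This is the standard model in which free compression holds.

\begin{theorem}[Haar eigenvectors]\label{thm:free}
For $k\le n/4$,
\[
c\min\Big\{1,\frac{\sqrt\tau}{\log n}\Big\}\le\mathcal R_{\rm free}(n,k)\le C\min\Big\{1,\frac{\sqrt\tau}{\log n}\Big\}.
\]
In particular, $\mathcal R_{\rm free}(n,k)\to0$ if and only if $n/k=o(\log^2n)$.
\end{theorem}

Theorems~\ref{thm:universal}--\ref{thm:threshold} are proved in Appendix~\ref{app:thms}, and Theorem~\ref{thm:free} in Appendix~\ref{app:free}.

\subsection{Heuristic Motivation}

The following informal picture explains the two thresholds; it is not used in the proofs. Consider a block of $N\approx a^{-2}$ indices whose entries all equal a small number $a$. Its rows have norm about $1$, and its nonzero eigenvalue is $aN$. Sampling reveals a binomial count, so for large $\tau$ the eigenvalue is seen through approximately \emph{Gaussian} noise of variance $\tau$. Removing this noise at frequency $u$ amplifies errors by $e^{\tau u^2/2}$. With polynomially accurate data, we can reach $u\approx\sqrt{\log n/\tau}$.

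With Haar eigenvectors, the submatrix instead reveals the Stieltjes transform at distance about $\sqrt\tau$ from the real axis. This corresponds to \emph{Cauchy} noise, as in the approach to free deconvolution in \cite{ATV}. The amplification is $e^{C\sqrt\tau u}$, and we can reach $u\approx\log n/\sqrt\tau$. In both cases, consistency requires the reachable frequency to diverge.

\section{Approximating the Characteristic Function}\label{sec:method}

Write $\varphi_\mu(u)=\int e^{-\ii ux}\dd\mu(x)$. We aim to estimate $\varphi_{\mu_{\A}}(u)=n^{-1}\tr e^{-\ii u\A}$ for $0\le u\le U$. We may assume that we see the entries of $\A$ on $k$ \emph{independent} uniform indices. To simulate these, generate the pattern of coincidences among $k$ independent draws, and assign the observed indices at random to its classes.

A matrix exponential can be approximated by a product of independent random factors, as in randomized Hamiltonian simulation \cite{Campbell}. Two difficulties arise here. First, without a norm bound, such products can have enormous variance. Second, even a perturbation of rank one can make every row of $\A$ large. Sections~\ref{sec:damp} and~\ref{sec:cont} address the first difficulty, and Section~\ref{sec:deflate} the second.

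\subsection{Entrywise Damping}\label{sec:damp}

For $\Re s>0$, define
\[
B_{ij}=\frac{A_{ij}}{1+s^2|A_{ij}|^2},\qquad
\Delta_{ij}=\frac{s|A_{ij}|^2}{1+s^2|A_{ij}|^2},\qquad
\mat D=\diag\Big(\sum_j\Delta_{ij}\Big)_{i\le n},
\]
and set
\[
\mat H(s)=\ii\mat B+\mat D,\qquad g(u,s)=n^{-1}\tr e^{-u\mat H(s)}.
\]
Then $\mat H(s)\to\ii\A$ as $s\to0$. For real $s$, a step size $\gamma$, and an index $l$, define the matrix $\mat T_l$ by
\begin{equation}\label{eq:step}
(\mat T_l\vc x)_j=(1-\gamma\Delta_{jl})x_j-\ii\gamma B_{jl}x_l .
\end{equation}
The right side involves only $x_j$, $x_l$ and $A_{jl}$. Hence the $(j,j)$ entry of $\mat T_{l_m}\cdots\mat T_{l_1}$ can be computed from the principal submatrix on $\{j,l_1,\dots,l_m\}$.

\begin{proposition}\label{prop:damp}
Let $\A$ be any Hermitian matrix and let $u\ge0$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\Re s>0$, we have $\|e^{-u\mat H(s)}\|\le1$. Thus $g(u,\cdot)$ is holomorphic and bounded by $1$ on this half-plane.
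\item For real $s>0$, we have $g(u,s)=\varphi_{\nu_s}(u)$, where $\nu_s=\E\,\mu_{\mat B+y\mat D}$ and $y$ is a standard Cauchy variable.
\item If $0\le\gamma\le s$ and $l$ is uniform, then $\E\mat T_l=\I-\gamma\mat H(s)/n$ and $\E\,\mat T_l^*\mat T_l\preceq\I$.
\end{enumerate}
\end{proposition}

Part (c) is the key property: the damping absorbs the sampling variance, whatever the matrix. The Cauchy average in (b) is the device behind the Lloyd model \cite{Lloyd}.

\subsection{Analytic Continuation}\label{sec:cont}

A product of $m$ factors reaches time $u$ with $\gamma=un/m$. By (c), we can therefore estimate $g(u,s)$ for $s\ge Un/m$. However, $\nu_s$ approximates $\mu_{\A}$ only for small $s$. Part (a) connects the two regimes, through the classical interpolation formula for bounded analytic functions \cite{Osipenko}.

\begin{proposition}\label{prop:cont}
Let $s_0>0$ and $0<\zeta\le1/2$, and put $s_j=s_0(1+j/L)$ for $1\le j\le L$. There are explicit weights $w_j$, with $\sum_j|w_j|\le(8e)^L$, such that every holomorphic $h$ bounded by $1$ on $\Re s>0$ satisfies
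\[
\Big|h(\zeta s_0)-\sum_{j=1}^Lw_jh(s_j)\Big|\le e^{-\zeta L}.
\]
\end{proposition}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1: Universal decompression.}

\emph{Parameters:} a frequency cutoff $U$; for Step 1, a pilot size $\ell\le k/8$ and a ridge $\eta>0$.

Set $m=\lfloor k/4\rfloor$, $L=\lfloor(\log n)/20\rfloor$, $s_0=Un/m$ and $\zeta=4\log U/L$. All draws are independent and uniform.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{Deflate (optional).} Using $2\ell$ indices, replace $\A$ by the matrix $\A'$ of Section~\ref{sec:deflate}.
\item \emph{Screen.} Draw $i_1,\dots,i_m$. Set row and column $j$ to zero if $\sum_t\min\{1,|A_{i_tj}|^2\}>n^{1/8}$.
\item \emph{Multiply.} Draw $l_1,\dots,l_m$ and $j_1,\dots,j_m$. For $u\in[0,U]$ and $s\in\{s_1,\dots,s_L\}$, let $\gamma=un/m$, $\mat P=\mat T_{l_m}\cdots\mat T_{l_1}$, and $\hat g(u,s)=m^{-1}\sum_tP_{j_tj_t}$.
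\item \emph{Continue.} Set $\hat\varphi(u)=\sum_jw_j\hat g(u,s_j)$.
\item \emph{Fit.} Return a probability measure $\hat\mu$ that minimizes $\int_0^U|\varphi_{\hat\mu}-\hat\varphi|\dd u$ to within $U^{-3}$.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 1 and 2 define modifications of the whole matrix, but these are evaluated only at drawn indices, where they can be computed from observed entries. In Step 5, we take the first suitable measure in a fixed countable weakly dense family.

\begin{proposition}\label{prop:core}
Let $2\le U\le\log n$, $\tau\le\log n$ and $1\le M\le2U$. Let $\A$ be Hermitian, let $\mathcal G$ be any set of indices, and put
\[
\beta=1-\frac{|\mathcal G|}{n},\qquad v=\frac1n\sum_{i\in\mathcal G}\sum_{j=1}^n|A_{ij}|^2.
\]
Then Steps 2--5 return a measure with
\[
\E\,d_M(\hat\mu,\mu_{\A})\le C\Big(\frac1U+M\beta+\frac{v\tau U\log^2U}{\log n}\Big).
\]
\end{proposition}

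The algorithm does not need to know $\mathcal G$. This is essential in the next step.

\subsection{Deflating the Large Eigenvalues}\label{sec:deflate}

We subtract a regularized skeleton approximation \cite{GTZ}. Draw two independent lists $J$ and $K$ of $\ell$ indices each, and define
\[
\mat Z=\A_{JK},\qquad \mat X=\mat Z^*(\mat Z\mat Z^*+\eta^2\I)^{-1},\qquad \mat R=\A-\A_{\cdot K}\mat X\A_{J\cdot},
\]
\[
a_i=\A_{iK}(\mat Z^*\mat Z+\eta^2\I)^{-1}(\A_{iK})^*,\qquad b_j=(\A_{Jj})^*(\mat Z\mat Z^*+\eta^2\I)^{-1}\A_{Jj}.
\]
Let $\A'$ be $(\mat R+\mat R^*)/2$, with row and column $i$ set to zero whenever $\max\{a_i,b_i\}>1$. The entry $A'_{ij}$ depends only on the submatrix indexed by $J$, $K$, $i$ and $j$.

\begin{proposition}\label{prop:deflate}
Suppose $\sum_{i>r}\lambda_i^2\le\sigma^2n$ for an integer $r\geq 0$. Put $p=\ell/n$ and $\kappa=r/\ell+p\sigma^2/\eta^2$. Then
\[
\E\,d(\mu_{\A'},\mu_{\A})\le C\kappa+Cp\min\{1,\sigma^2/\eta\}.
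\]
Moreover, there is a set $\mathcal G$, depending on $\A$, $J$ and $K$, for which the quantities $\beta$ and $v$ of the matrix $\A'$ satisfy $\E\beta\le C\kappa$ and $\E v\le C\kappa\eta^2/p$.
\end{proposition}

No incoherence is assumed. The pilot may miss localized eigenvectors, but their effect is then confined to the rows outside $\mathcal G$. Applying Proposition~\ref{prop:core} conditionally on $J$ and $K$, we find that the full algorithm satisfies
\begin{equation}\label{eq:master}
\E\,d(\hat\mu,\mu_{\A})\le C\Big(\kappa+p\min\Big\{1,\frac{\sigma^2}{\eta}\Big\}+\frac1U+\frac{\kappa\eta^2}{p}\cdot\frac{\tau U\log^2U}{\log n}\Big).
\end{equation}

\section{Conclusion}\label{sec:conclusion}

A random principal submatrix of proportional size determines the limiting spectral distribution of any sequence of Hermitian matrices that has one. Assumptions serve only to increase the attainable ratio $n/k$:
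\begin{center}
\begin{tabular}{ll}
\toprule
Assumption & Consistent estimation is possible exactly when\\
\midrule
A limiting spectral distribution exists & $n/k=O(1)$\\
$\tr\A^2\le n$ & $n/k=o(\log n)$\\
$\tr\A^2\le n$, Haar eigenvectors & $n/k=o(\log^2n)$\\
\bottomrule
\end{tabular}
\end{center}
A guarantee at larger ratios must use further structure, such as a norm bound or the algebraic model of \cite{AFD}.

\paragraph{Limitations.}
Theorem~\ref{thm:threshold} locates the threshold, but its two bounds have different powers of $\theta$. We do not claim that Corollary~\ref{cor:schatten} is sharp for $q<2$. Our distances control regularized log-determinants, but not $\log\det\A$ for nearly singular $\A$. Finally, the parameters of Algorithm 1 were chosen for the proofs. The guarantees take effect only at very large $n$, and we have not tested the algorithm numerically.

\appendix

\section{Nomenclature and Elementary Bounds}\label{app:basic}

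We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A test function for $d_M$ has $|f|\le M$, total variation at most $2M$, and $\int|f|\le M^2$. Interlacing and Lidskii's inequality therefore give, for Hermitian $\A$ and $\mat E$,
\begin{equation}\label{eq:perturb}
d_M(\mu_{\A+\mat E},\mu_{\A})\le\min\{2M\rank(\mat E)/n,\ \|\mat E\|_*/n\}.
\end{equation}
Let $\nu^U$ denote the image of $\nu$ under clipping to $[-U,U]$.

\begin{lemma}\label{lem:smooth}
For probability measures $\mu,\nu$ and $U>0$,
\[
d_M(\mu,\nu)\le\frac CU+M^2\int_0^U|\varphi_\mu-\varphi_\nu|\dd u.
\]
If $\int x^2\dd\mu\le1$, then also $W_1(\nu^U,\mu)\le2d_{2U}(\nu,\mu)+1/U$.
\end{lemma}

\begin{proof}
Fix a probability density $\rho$ with a finite first absolute moment and Fourier transform supported in $[-1,1]$. Convolving a test function with $U\rho(U\cdot)$ changes it by at most $C/U$. The result has a Fourier transform that is bounded by $M^2$ and supported in $[-U,U]$. Fourier inversion gives the first claim.

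For the second, let $f$ be $1$-Lipschitz with $f(0)=0$. Let $f_0$ equal $f$ on $[-U,U]$, vanish off $[-2U,2U]$, and be linear in between. Let $h(x)=\min\{(|x|-U)_+,U\}$. Both $f_0$ and $U-h$ are test functions for $d_{2U}$. Moreover, $|f\circ\mathrm{clip}-f_0|\le h$ and $|f-f_0|\le2(|x|-U)_+$. Hence
\[
\Big|\int f\dd(\nu^U-\mu)\Big|\le2d_{2U}(\nu,\mu)+3\int(|x|-U)_+\dd\mu .
\]
Finally, $(|x|-U)_+\le x^2/(4U)$.
\end{proof}

We use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Suppose two priors give laws for the observation that are within total variation $1/4$. Let $G=|t_0-t_1|$. Suppose that under prior $b\in\{0,1\}$, with probability at least $9/10$, the matrix lies in a given class and $|\int f\dd\mu_{\A}-t_b|\le G/4$. Then every estimator of $\int f\dd\mu_{\A}$ errs by at least $G/4$, with probability at least $1/4$, on some matrix of the class.
\end{lemma}

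\begin{proof}
Otherwise, the test that selects the $t_b$ nearest to the estimate has error probability at most $1/10+1/4$ under each prior. The two error probabilities must sum to at least $3/4$, a contradiction.
\end{proof}

\section{Proofs of Propositions \ref{prop:damp}--\ref{prop:deflate}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:damp}]
(a) Write $\A=\sum_e\A^{(e)}$, where $e=\{i,j\}$ ranges over pairs with $i\le j$ and $\A^{(e)}$ retains only the entries $(i,j)$ and $(j,i)$. The square of $\A^{(e)}$ is $|A_{ij}|^2$ times the coordinate projection onto $e$. It follows that
\[
\mat H(s)=\sum_e\ii\A^{(e)}(\I+\ii s\A^{(e)})^{-1}.
\]
Each summand is normal. Its nonzero eigenvalues have the form $(s-\ii/\lambda)^{-1}$ with $\lambda$ real, so they have positive real part. Thus $\mat H+\mat H^*\succeq0$, and $e^{-u\mat H}$ is a contraction.

(b) For real $s$, the matrix $\mat B$ is Hermitian and $\mat D\succeq0$. The entire function $y\mapsto e^{-\ii u(\mat B+y\mat D)}$ is therefore bounded on $\Im y\le0$. By the Poisson formula, its Cauchy average is its value at $y=-\ii$, which is $e^{-u\mat H}$.

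(c) The formula for the mean follows from \eqref{eq:step}. Note that $\Delta_{jl}=\Delta_{lj}$ and
\[
|B_{jl}|^2+\Delta_{jl}^2=\Delta_{jl}/s .
\]
Consequently,
\begin{align*}
\E\|\mat T_l\vc x\|^2
&=\|\vc x\|^2-\frac{2\gamma}n\vc x^*\mat D\vc x+\frac{\gamma^2}n\sum_{j,l}|\Delta_{jl}x_j+\ii B_{jl}x_l|^2\\
&\le\|\vc x\|^2-\frac{2\gamma}n\vc x^*\mat D\vc x+\frac{2\gamma^2}{ns}\vc x^*\mat D\vc x\ \le\ \|\vc x\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Put $s=\zeta s_0$ and $\Pi(z)=\prod_j(z-s_j)/(z+s_j)$, and define
\[
w_j=\frac{2s\,\Pi(s)}{(s^2-s_j^2)\,\Pi'(s_j)}.
\]
The residues of
\[
h(z)\,\frac{\Pi(s)}{\Pi(z)}\,\frac{2s}{z^2-s^2}
\]
in the right half-plane sum to $h(s)-\sum_jw_jh(s_j)$. Integrate along $\Re z=t$ and let $t\downarrow0$. Since $|\Pi|=1$ on the imaginary axis, this sum has modulus at most
\[
\frac{|\Pi(s)|}{2\pi}\int_{\mathbb R}\frac{2s\dd y}{y^2+s^2}=|\Pi(s)|\le\exp\Big(-2\sum_j\frac s{s_j}\Big)\le e^{-\zeta L}.
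\]
For the weights, use
\[
\frac{2s}{s_j^2-s^2}\le\frac4{3s_0},\qquad|\Pi'(s_j)|\ge\frac{(j-1)!\,(L-j)!}{4s_0(4L)^{L-1}}.
\]
Summing over $j$ gives $\sum_j|w_j|\le\frac{16}3(8L)^{L-1}/(L-1)!\le(8e)^L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For large $n$, we have $\zeta\le1/2$ and $1\le s_0\le5\log^2n$.

\medskip\noindent\emph{Step 1. Screening.}
By Markov's inequality, screening removes at most $\beta n+vn^{7/8}$ indices in expectation. By \eqref{eq:perturb}, the cost is at most $4M(\beta+vn^{-1/8})$, which is within the claimed bound.

Let $\rho_j=\sum_i\min\{1,|A_{ij}|^2\}$. If $\rho_j>n^{1/7}$, the screening statistic of $j$ has mean $m\rho_j/n\ge2n^{1/8}$. By the Chernoff bound, such an index survives with probability at most $\exp(-n^{1/8}/4)$. The event that any of them survives contributes at most $1/U$ to the risk.

From now on, we condition on the complement of this event and write $\A$ for the screened matrix. Screening has not increased $v$, and now $\max_j\rho_j\le n^{1/7}$. For $s\ge1$, we have $|B_{ij}|^2\le\min\{1,|A_{ij}|^2\}$ and $\Delta_{ij}\le s\min\{1,|A_{ij}|^2\}$. Hence
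\begin{equation}\label{eq:rows}
\|\mat B\vc e_l\|+D_{ll}\le2sn^{1/7}\quad\text{for all }l.
\end{equation}

\medskip\noindent\emph{Step 2. Accuracy of the products.}
Fix $u\le U$ and $s\in[s_0,2s_0]$, so that $\gamma\le s$. By Proposition~\ref{prop:damp}(c), $\E|P_{jj}|^2\le1$ for each $j$. Thus
\[
\E|\hat g(u,s)-n^{-1}\tr\mat P|^2\le1/m.
\]
Let $\bar{\mat T}=\E\mat T_l=\I-u\mat H/m$. This is a contraction, by Jensen's inequality. Reveal $l_1,\dots,l_m$ in order. The $t$-th martingale increment of $\tr\mat P$ is
\[
\tr[(\mat T_{l_t}-\bar{\mat T})\mat Q],\qquad\mat Q=\mat T_{l_{t-1}}\cdots\mat T_{l_1}\bar{\mat T}^{m-t}.
\]
The matrix $\mat Q$ is independent of $l_t$, and $\E\|\mat Q\vc x\|^2\le\|\vc x\|^2$ for every fixed $\vc x$. For fixed $l$,
\[
\tr[(\I-\mat T_l)\mat Q]=\gamma\Big(\ii(\mat Q\mat B)_{ll}+\sum_j\Delta_{jl}Q_{jj}\Big)
\]
therefore has $L^2$ norm at most $\gamma(\|\mat B\vc e_l\|+D_{ll})$. Centering over $l$ can only reduce the second moment. By \eqref{eq:rows}, $\operatorname{Var}(n^{-1}\tr\mat P)\le4s^4n^{-5/7}$.

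For the bias, put $\mat Y=u\mat H/m$. Then
\[
e^{-\mat Y}-\bar{\mat T}=\mat Y^2\int_0^1(1-t)e^{-t\mat Y}\dd t
\]
has nuclear norm at most $\|\mat Y\|_F^2/2$. Telescoping the difference of the $m$-th powers of these two contractions gives
\[
|n^{-1}\tr\bar{\mat T}^m-g(u,s)|\le\frac{u^2\|\mat H\|_F^2}{2mn}\le\frac{2U^2s^2n^{2/7}}m.
\]
The three estimates together show that $\E|\hat g(u,s)-g(u,s)|\le n^{-1/3}$.

\medskip\noindent\emph{Step 3. Continuation.}
Now let $s=\zeta s_0$. Since $(8e)^L\le n^{1/6}$ and $e^{-\zeta L}=U^{-4}$, Propositions~\ref{prop:damp} and~\ref{prop:cont} give
\[
\E|\hat\varphi(u)-\varphi_{\nu_s}(u)|\le U^{-4}+n^{-1/6}\le CU^{-4},\qquad0\le u\le U.
\]
The measure $\nu_s$ is a competitor in the final fit, so $\E\int_0^U|\varphi_{\hat\mu}-\varphi_{\nu_s}|\dd u\le CU^{-3}$. By Lemma~\ref{lem:smooth}, $\E\,d_M(\hat\mu,\nu_s)\le C/U$.

\medskip\noindent\emph{Step 4. Removing the damping.}
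We have $|B_{ij}-A_{ij}|\le s|A_{ij}|^2$ and $\Delta_{ij}\le s|A_{ij}|^2$. The nuclear norm is at most the sum of the moduli of the entries. Hence the $\mathcal G\times\mathcal G$ block of $\mat B+y\mat D-\A$ has nuclear norm at most $(1+|y|)svn$. The rest of this matrix has rank at most $2\beta n$. By \eqref{eq:perturb},
\[
d_M(\nu_s,\mu_{\A})\le4M\beta+\E\min\{2M,(1+|y|)sv\}\le4M\beta+Csv\log U+C/U,
\]
where we split the Cauchy integral at $|y|=U^2$. Since $s\le C\tau U\log U/\log n$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deflate}]
The argument uses the exchangeability of leverage scores, as in \cite{CLMMPS}. Write $\A=\A^0+\mat E$, with both terms Hermitian, $\rank\mat E\le r$, and $\|\A^0\|_F^2\le\sigma^2n$.

For a matrix $\mat Y$ with singular values $y_t$, let $N(\mat Y)=\sum_ty_t^2/(y_t^2+\eta^2)$. Suppose $\mat Y$ is formed from $\ell_1$ independent uniform rows and $\ell_2$ independent uniform columns of $\A$. By Weyl's inequality, $y_{r+t}$ is at most the $t$-th singular value of the corresponding submatrix of $\A^0$. Therefore
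\begin{equation}\label{eq:effdim}
\E N(\mat Y)\le r+\frac{\ell_1\ell_2\sigma^2}{n\eta^2}.
\end{equation}
Let $i$ and $j$ be two further independent uniform indices.

\medskip\noindent\emph{Step 1. Few indices are removed.}
Let $\mat Y=\A_{(J,i),K}$. By the Sherman--Morrison formula, the last diagonal entry of $\mat Y(\mat Y^*\mat Y+\eta^2\I)^{-1}\mat Y^*$ is $a_i/(1+a_i)$. The trace of this matrix is $N(\mat Y)$, and the rows of $\mat Y$ are exchangeable. So \eqref{eq:effdim} gives $\Prob(a_i>1)\le2\kappa$. Likewise, $\Prob(b_j>1)\le2\kappa$.

\medskip\noindent\emph{Step 2. Moderate entries.}
Now let $\mat Y=\A_{(J,i),(K,j)}$. The matrix $\mat X^+=\mat Y^*(\mat Y\mat Y^*+\eta^2\I)^{-1}$ is the lower left block of the inverse of
\[
\begin{pmatrix}-\ii\eta\I&\mat Y\\ \mat Y^*&-\ii\eta\I\end{pmatrix}.
\]
Eliminating the coordinates in $J$ and $K$ leaves the Schur complement
\[
\begin{pmatrix}-\ii\eta(1+a_i)&R_{ij}\\ \overline{R_{ij}}&-\ii\eta(1+b_j)\end{pmatrix}.
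\]
Hence the last entry of $\mat X^+$ is
\[
x=\frac{\overline{R_{ij}}}{\eta^2(1+a_i)(1+b_j)+|R_{ij}|^2}.
\]
We have $\|\mat X^+\|_F^2\le N(\mat Y)/\eta^2$, and all entries of $\mat X^+$ have the same law. By \eqref{eq:effdim}, $\E|x|^2\le\kappa/(\ell\eta^2)$. It follows that
\begin{equation}\label{eq:moderate}
n\,\E\big[|R_{ij}|^2;\ a_i\le1,\ b_j\le1,\ |R_{ij}|\le4\eta\big]\le400\kappa\eta^2/p.
\end{equation}

\medskip\noindent\emph{Step 3. Large entries.}
Let $\mat\Pi$ be the orthogonal projection in $\mathbb C^{\ell+1}$ onto the column space of $\mat E_{(J,i),\cdot}$, and let $h$ be its last diagonal entry. By exchangeability, $\Prob(h>1/2)\le2r/\ell$.

When $h\le1/2$, write the last row of $\I-\mat\Pi$ as $(1-h)(-\vc c,1)$. Then $\|\vc c\|^2=h/(1-h)\le1$. Define the row vector $\vc w=\A_{i\cdot}-\vc c\A_{J\cdot}$. Since $\I-\mat\Pi$ annihilates $\mat E_{(J,i),\cdot}$, the vector $(1-h)\vc w$ is the last row of $(\I-\mat\Pi)\A^0_{(J,i),\cdot}$. Exchangeability gives
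\[
\E\big[\|\vc w\|^2;\ h\le1/2\big]\le4\sigma^2.
\]
Call $i$ \emph{regular} if $h\le1/2$ and $\|\vc w_K\|\le\eta$. The list $K$ is independent of $(J,i)$, so $i$ fails to be regular with probability at most $2r/\ell+4p\sigma^2/\eta^2\le4\kappa$.

Substituting $\A_{i\cdot}=\vc w+\vc c\A_{J\cdot}$ into the definition of $\mat R$ gives
\[
R_{ij}=w_j-\vc w_K\mat X\A_{Jj}+\eta^2\vc c(\mat Z\mat Z^*+\eta^2\I)^{-1}\A_{Jj}.
\]
Both $\mat X\A_{Jj}$ and $\eta(\mat Z\mat Z^*+\eta^2\I)^{-1}\A_{Jj}$ have norm at most $\sqrt{b_j}$. So if $i$ is regular and $b_j\le1$, then $|R_{ij}|\le|w_j|+2\eta$. In that case, $|R_{ij}|>4\eta$ implies $|R_{ij}|\le2|w_j|$. Together with \eqref{eq:moderate} and $\sigma^2\le\kappa\eta^2/p$, this yields
\[
n\,\E\big[|R_{ij}|^2;\ i\text{ regular},\ a_i\le1,\ b_j\le1\big]\le416\kappa\eta^2/p.
\]
Exchanging $J$ and $K$ replaces $\mat R$ by $\mat R^*$ and exchanges $a$ and $b$. Let $\mathcal G$ consist of the indices that are regular in both orders. Then $\E\beta\le8\kappa$ and $\E v\le416\kappa\eta^2/p$.

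\medskip\noindent\emph{Step 4. The spectrum is preserved.}
By Step 1 and \eqref{eq:perturb}, setting rows and columns to zero costs at most $C\kappa$ in expectation. The matrix $\A-\mat R$ has rank at most $\ell$, so subtracting its Hermitian part costs at most $4p$.

Alternatively, $\A-\mat R$ differs from $\A^0_{\cdot K}\mat X\A^0_{J\cdot}$ by a matrix of rank at most $2r$. Since $\|\mat X\|\le1/\eta$,
\[
\E\|\A^0_{\cdot K}\mat X\A^0_{J\cdot}\|_*\le\eta^{-1}\E\big[\|\A^0_{\cdot K}\|_F\|\A^0_{J\cdot}\|_F\big]\le\ell\sigma^2/\eta.
\]
So the cost is also at most $Cr/n+p\sigma^2/\eta$, and $r/n\le\kappa$.
\end{proof}

\section{Proofs of Theorems \ref{thm:universal}--\ref{thm:threshold}}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Suppose $\tau\le\tau_0$. Run Algorithm 1 with $\ell=\lfloor k/8\rfloor$ and $\eta=U=(\log n)^{1/8}$. Fix any $\sigma>0$, and apply \eqref{eq:master} with $r=\#\{i:|\lambda_i|>\sigma\}$. Then $\kappa\le C\tau_0r/n+o(1)$, and the other three terms tend to zero. Hence
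\[
\limsup_n\E\,d(\hat\mu,\mu_{\A_n})\le C\tau_0\,\mu(\{|x|\ge\sigma\}).
\]
The estimator does not depend on $\sigma$, so letting $\sigma\to\infty$ proves (b).

Conversely, suppose $k/n\to0$ along a subsequence. For $b\in\{0,1\}$, let $\A=b\I+t\mat G\mat G^\intercal$, where $\mat G$ is an $n\times k$ standard Gaussian matrix. Then $\mu_{\A}(\{b\})\ge1-k/n$.

The observed submatrix, divided by $t$, is a $k\times k$ Wishart matrix with $k$ degrees of freedom, shifted by $(b/t)\I$. This Wishart law has a density, and translation is continuous in $L^1$. So for large $t=t_n$, the two observation laws are within total variation $1/2$. For any estimator and each such $n$, some $b$ and some realization of $\A$ then satisfy
\[
\Prob\big(d(\hat\mu,\delta_b)\ge d(\delta_0,\delta_1)/2\big)\ge1/4.
\]
One value of $b$ occurs infinitely often. Use these realizations for those $n$, and $\A_n=b\I$ for all other $n$. The resulting sequence has limit $\delta_b$ and violates (b).
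\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Since $\tau\ge1$, the hypothesis gives $1/\varepsilon\le\sqrt{\log n}$. It also gives $\tau\le\log n$. Take
\[
U=1/\varepsilon,\qquad\ell=\lceil\varepsilon k\rceil,\qquad r=\lfloor\varepsilon^2k\rfloor,\qquad\eta^2=p\sigma^2/\varepsilon.
\]
Then $p\le2\varepsilon$, $\kappa\le2\varepsilon$ and $\kappa\eta^2/p\le2\sigma^2$. Every term in \eqref{eq:master} is $O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For the upper bound, let $U=1/(\sqrt\theta\log(e/\theta))$. If $U<2$, return $\delta_0$, whose error is at most $1$. Otherwise, apply Proposition~\ref{prop:core} with $\beta=0$, $v\le1$ and $M=2U$, and return $\hat\mu^U$. Lemma~\ref{lem:smooth} gives the bound. The bound covers the log-determinant because $\log(1+x_+)$ is $1$-Lipschitz.

For the lower bounds, the risk is nonincreasing in $k$, so we may assume $k\ge n/\log n$.

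\medskip\noindent\emph{Step 1. Two laws for the block sizes.}
Put $p=2k/n\le1/2$ and $a=8p\log n=16/\theta$. Following \cite{JPW}, with a higher power of $1-z$, let
\[
F(z)=z(1-z)^6\exp\Big(-a\frac{1+z}{1-z}\Big)=\sum_{j\ge1}c_jz^j.
\]
On the unit disc, $|F|\le64$ and $|F'''|\le Ca^3$. Parseval's identity and the Cauchy--Schwarz inequality give $\sum j^2|c_j|\le Ca^3$. Letting $z\uparrow1$ shows that $\sum c_j=\sum jc_j=0$. Also, $\sum|c_j|\ge|F(-1)|=64$.

Fix a small absolute constant $\xi>0$, and set $\epsilon=\xi/\sum j^2|c_j|\ge c\theta^3$. Define
\[
\pi_\pm=\Big(1-\frac\epsilon2\sum_j|c_j|\Big)\delta_1+\epsilon\sum_j(\pm c_j)_+\,\delta_j.
\]
These are probability measures on the positive integers, with $\pi_+-\pi_-=\epsilon\sum c_j\delta_j$. They have a common mean $\bar N\le2$. Under either of them, $\E(N^2-1)\le\xi$ and $\operatorname{Var}N\le\xi$.

Draw $N_1,\dots,N_r$ independently from $\pi_\pm$, where $r=\lfloor n/4\rfloor$. By Markov's inequality, the event $\mathcal E=\{\sum N_t^2\le n/2\}$ has probability at least $1-\xi$. On $\mathcal E$, let $\A$ be the direct sum of all-ones blocks of sizes $N_t$, padded with zeros and conjugated by a uniform permutation. Off $\mathcal E$, let $\A=0$. In both cases, $\A\succeq0$ and $\tr\A^2\le n$.

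\medskip\noindent\emph{Step 2. The observations are close.}
Reveal each index independently with probability $p$. With probability $1-o(1)$, at least $k$ indices are revealed, and subsampling them reproduces our observation. On $\mathcal E$, the revealed data can be generated, by the same rule under both priors, from
\begin{itemize}[nosep]
\item the thinned block sizes $N_t'\sim\operatorname{Bin}(N_t,p)$, and
\item the number of revealed zero rows, $Z\sim\operatorname{Bin}(n-\sum N_t,p)$.
\end{itemize}
The total variation distance between $\operatorname{Bin}(N,p)$ and $\operatorname{Bin}(N+1,p)$ is $p$ times the largest atom of the former, so it is at most $C/\sqrt N$. Also, $\E|\sum N_t-r\bar N|\le\sqrt{\xi n}$. We may therefore ignore $\mathcal E$ and replace $Z$ by an independent $\operatorname{Bin}(n-\lfloor r\bar N\rfloor,p)$ variable, at a cost of $C\sqrt\xi+o(1)$ in total variation. This variable has the same law under both priors.

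The generating functions of the two laws of $N_t'$ differ by $\epsilon F(1-p+pw)$. For $z=1-p+pw$ with $|w|<1$, we have
\[
\Re\frac{1+z}{1-z}\ge\frac1p-1\ge\frac1{2p}.
\]
So this difference and its derivative are bounded by $Can^{-4}$ on the unit disc. By Parseval and Cauchy--Schwarz again, its coefficients have absolute sum at most $Can^{-4}$. The two laws of $(N'_t)_{t\le r}$ are thus within $o(1)$. For small $\xi$, the two observation laws are within $1/4$.

\medskip\noindent\emph{Step 3. The spectra are far apart.}
Let $f$ be $1$-Lipschitz with $f(0)=0$. On $\mathcal E$, we have $\int f\dd\mu_{\A}=n^{-1}\sum_tf(N_t)$. The right side has variance $O(1/n)$, and its two means differ by $(r/n)\,\epsilon\sum_jc_jf(j)$.

Take $f$ piecewise linear with $f(j)=\operatorname{sign}(c_j)/2$. The difference is then at least $c\theta^3\gg n^{-1/2}$, and Lemma~\ref{lem:lecam} gives $\mathcal R(n,k)\ge c\theta^3$.

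For $f(x)=\log(1+x_+)$, the identity $\log(1+j)=\int_0^1(z^j-1)/\log z\dd z$ gives
\[
\Big|\sum_jc_j\log(1+j)\Big|=\int_0^1\frac{F(z)}{|\log z|}\dd z\ge ce^{-3a}.
\]
If $\theta$ is bounded below along a subsequence, so is the difference of the means. Lemma~\ref{lem:lecam} then excludes consistent estimation of the log-determinant.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}

By monotonicity in $k$ and the trivial estimator $\delta_0$, we may assume $\tau\le\log^2n$. Write $\mu=\mu_{\A}$.

\subsection{Upper Bound}

We reduce to the Marchenko--Pastur equation, derive it with a rate by the leave-one-out argument of \cite{SB}, and fit a measure to it as in \cite{EK}.

\medskip\noindent\emph{Step 1. Gaussian reduction.}
Multiply the observation on both sides by the square root of an independent $k\times k$ Wishart matrix with $n$ degrees of freedom, and divide by $k$. By the polar decomposition of a Gaussian matrix, the result has the law of
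\[
\mat Y=\frac1k\sum_{j=1}^n\lambda_j\vc g_j\vc g_j^\intercal,
\]
where the $\vc g_j$ are independent standard Gaussian vectors in $\mathbb R^k$. A direct computation gives $\E\,k^{-1}\tr\mat Y^2\le3\tau^2$.

\medskip\noindent\emph{Step 2. The approximate equation.}
Let $h=\sqrt\tau$ and $\Gamma=\{x+\ii h:|x|\le n^{1/40}\}$. Let $\mat Y_j$ be $\mat Y$ without its $j$-th term, and set
\[
m(z)=k^{-1}\tr(\mat Y-z\I)^{-1},\qquad q_j(z)=k^{-1}\vc g_j^\intercal(\mat Y_j-z\I)^{-1}\vc g_j.
\]
Outside an event of probability $C\tau^2n^{-1/20}$, we have
\[
k^{-1}\tr\mat Y^2\le n^{1/20},\qquad\max_j\sup_\Gamma|q_j-m|\le n^{-1/4}.
\]
The first bound is Markov's inequality. For the second, the resolvents have norm at most $1$ on $\Gamma$, and removing one term changes $m$ by at most $1/k$. The Hanson--Wright inequality gives failure probability $C\exp(-ck/\sqrt n)$ for each $j$ and $z$. A union bound over a net of spacing $1/n$ suffices, because $m$ and $q_j$ are $2$-Lipschitz on $\Gamma$ when $\|\vc g_j\|^2\le2k$.

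We work on this event. On $\Gamma$, we have $|m|\le1$, and Jensen's inequality gives $\Im m\ge cn^{-1/20}$. The Sherman--Morrison formula gives
\[
1+zm=\frac1k\sum_j\frac{\lambda_jq_j}{1+\lambda_jq_j}.
\]
For real $\lambda$, we have $|1+\lambda m|\ge|\lambda|\,\Im m$ and $|1+\lambda q_j|\ge\Im q_j/|q_j|$. So replacing $q_j$ by $m$ changes each summand by at most $Cn^{-1/4+1/10}$. Put $\omega=-1/m$ and $\psi_\nu(\omega)=\int\lambda(\lambda-\omega)^{-1}\dd\nu(\lambda)$. Then
\begin{equation}\label{eq:mp}
\sup_{z\in\Gamma}|1+zm(z)-\tau\psi_\mu(\omega(z))|\le n^{-1/8}.
\end{equation}
Choose a probability measure $\nu$ with second moment at most $1$ that satisfies \eqref{eq:mp} in place of $\mu$, with twice the tolerance. As before, the choice is made from a countable dense family, and we take $\nu=\delta_0$ if there is none. The estimator is $\nu^U$, with $U=\log n/(240h)$.

\medskip\noindent\emph{Step 3. Inversion.}
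The reciprocal Stieltjes transform satisfies $\Im\omega\ge\Im z=h$. Let $\bar\lambda$ be the mean of $\mu$. Then
\begin{equation}\label{eq:psi}
\omega\psi_\mu(\omega)=-\bar\lambda+\int\frac{\lambda^2}{\lambda-\omega}\dd\mu.
\end{equation}
Multiplying \eqref{eq:mp} by $|\omega|\le Cn^{1/20}$ gives
\[
|\omega-z+\tau\bar\lambda|\le\tau/h+o(1)\le2h.
\]
So the curve $\omega(\Gamma)$ lies in the strip $h\le\Im\omega\le3h$, and its endpoints have real parts $\pm n^{1/40}+O(\tau)$. The Schwarz--Pick lemma gives $|\omega'|\le\Im\omega/\Im z\le3$, so its length is at most $6n^{1/40}$.

Extend this curve by two horizontal rays to a path $\mathcal C$ from $-\infty$ to $+\infty$. For $u>0$, Fubini's theorem and the residue theorem give
\[
\varphi_\mu(u)-\varphi_\nu(u)=\frac1{2\pi\ii}\int_{\mathcal C}e^{-\ii u\omega}\,\frac{\psi_\mu(\omega)-\psi_\nu(\omega)}\omega\dd\omega.
\]
On $\omega(\Gamma)$, the quotient has modulus at most $3n^{-1/8}$. On the rays, it is at most $4/|\omega|^2$, by \eqref{eq:psi} and its analogue for $\nu$. Hence
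\[
|\varphi_\mu(u)-\varphi_\nu(u)|\le Ce^{3hu}n^{-1/40}\le Cn^{-1/80},\qquad0\le u\le U.
\]
Lemma~\ref{lem:smooth} gives $W_1(\nu^U,\mu)\le C/U$. On the exceptional event, the error is at most $2$. This proves the upper bound.

\subsection{Lower Bound}

We use priors with matching moments, as in \cite{CL}; see \cite{Yang} for a related use in matrix sketching. A Gaussian block in the prior lets us exchange one eigenvalue at a time.

\medskip\noindent\emph{Step 1. The priors.}
Let $L=\lceil4\log n\rceil$ and $B=c_1\sqrt\tau$, where $c_1$ is a small absolute constant. The Jackson kernel
\[
\mathcal J(t)=\Big(\frac{\sin(Lt/2)}{\sin(t/2)}\Big)^4
\]
is a trigonometric polynomial of degree $2L-2$. It satisfies $\int_{-\pi}^\pi\mathcal J\asymp L^3$ and $\int_{-\pi}^\pi t^2\mathcal J\le CL$.

For $b\in\{0,1\}$, take the nodes $t_j=\pi(2j+b)/(4L)$, $0\le j<4L$. Let $\pi_b$ put mass proportional to $\mathcal J(t_j)$ at $B\sin t_j$. Averaging over these nodes is exact for trigonometric polynomials of degree less than $4L$. So $\pi_0$ and $\pi_1$ share their first $L$ moments, and their second moment is at most $CB^2/L^2\le1$.

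Let $a=B\sin(\pi/(4L))$. Then $\pi_0(\{0\})\ge c$, whereas $\pi_1$ has no mass in $(-a,a)$. For $f(x)=(a-|x|)_+$, we obtain
\begin{equation}\label{eq:gap}
\int f\dd(\pi_0-\pi_1)\ge c\sqrt\tau/\log n.
\end{equation}

Let $\mat W_j$ denote a $j\times j$ real symmetric matrix with density proportional to $\exp(-n\tr\mat W_j^2/4)$. Put $r=\lfloor n/4\rfloor$ and
\[
\A=\mat W_{\lfloor n/2\rfloor}\oplus\diag(x_1,\dots,x_r)\oplus0,
\]
where the $x_j$ are independent with law $\pi_b$. With probability $1-o(1)$, we have $\tr\A^2\le n$. The variance of $\int f\dd\mu_{\A}$ is $O(1/n)$, by the Gaussian Poincar\'e inequality for the first block and independence for the second. Its two means differ by $r/n$ times the left side of \eqref{eq:gap}. By Lemma~\ref{lem:lecam}, it remains to show that the two laws of the $k\times k$ corner of $\mat O\A\mat O^\intercal$ are within $o(1)$.

\medskip\noindent\emph{Step 2. Exchanging one eigenvalue.}
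We change the law of one variable $x=x_j$ from $\pi_0$ to $\pi_1$. Condition on the other $x_i$, on their columns of $\mat O$, and on the columns of $\mat O$ that belong to the Gaussian block. Let $\mat V$ be the $k\times\lfloor n/2\rfloor$ matrix formed by the first $k$ rows of the latter columns.

The first $k$ rows of $\mat O$ have the law of $(\mat G\mat G^\intercal)^{-1/2}\mat G$, with $\mat G$ a $k\times n$ Gaussian matrix. Since $k\le n/4$, the standard bounds on extreme singular values give $\mat V\mat V^\intercal\succeq c\I$, except with probability $Ce^{-cn}$.

Subtract the known terms from the corner and conjugate by $(\mat V\mat V^\intercal)^{-1/2}$. The result has the law of
\[
\mat W_k+x\,\vc\xi\vc\xi^\intercal,\qquad\vc\xi=\mat M\vc o.
\]
Here $\mat W_k$, $x$ and $\vc o$ are independent. The vector $\vc o$ is uniform on the unit sphere of a space of dimension $n'\ge n/4$, and $\mat M$ is a fixed map into $\mathbb R^k$ with $\|\mat M\|\le C$. Except with probability $Ce^{-ck}$, we have $\|\vc\xi\|^2\le Ck/n$. On the exceptional event, replace $\vc\xi$ by zero.

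Let $\vc\xi'$ be an independent copy of $\vc\xi$. Since $\E\langle\vc o,\vc y\rangle^{2t}\le(2t-1)!!\,(\|\vc y\|^2/n')^t$ for fixed $\vc y$, we have
\[
\E\langle\vc\xi,\vc\xi'\rangle^{2t}\le t!\,(Ck/n^2)^t.
\]
Let $\Lambda_b$ be the density of $\mat W_k+x\,\vc\xi\vc\xi^\intercal$ with respect to the law of $\mat W_k$, when $x\sim\pi_b$. The likelihood ratios of two fixed shifts $\mat S$ and $\mat S'$ have inner product $\exp(n\tr(\mat S\mat S')/2)$. Expanding this exponential gives
\[
\E(\Lambda_0-\Lambda_1)^2=\sum_{t>L}\Big(\int x^t\dd(\pi_0-\pi_1)\Big)^2\frac{(n/2)^t}{t!}\,\E\langle\vc\xi,\vc\xi'\rangle^{2t}
\le4\sum_{t>L}\Big(\frac{CB^2}\tau\Big)^t\le Cn^{-4},
\]
provided that $c_1$ is small enough that $CB^2/\tau\le1/e$. Each exchange therefore costs $O(n^{-2})$ in total variation, and all $r$ exchanges together cost $o(1)$. \qed

\end{document}
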